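\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}

\title{A Short Convergence Proof for a Formation Controller with Fractional
Powers Near One, and a Counterexample for Unrestricted Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the theorem of Dutta, Qian, Sun and Pack that a
fractional-power controller brings a team of unmanned aerial vehicles (UAVs)
into formation around a moving target if the network stays connected. The
theorem is stated for all positive gains and every power parameter
$\tau\in(-\frac12,0]$, but its original argument takes the powers close to
one. We give a short proof under an explicit form of that restriction, which
holds for any team size and any positive gains once $|\tau|$ is small enough.
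The proof consists of a sum over a cut and a rescaling. It uses no Lyapunov
function, allows arbitrary time-varying weights on a connected undirected
graph, and gives finite-time convergence when $\tau<0$. We also show that the
unrestricted statement is false. For every $\tau\in(-\frac12,0)$ there are
gains, a formation and a communication range for which two UAVs have a nonzero
periodic error, although their graph is always complete.
\end{abstract}

\section{Introduction}
Target-centric formation control asks a group of UAVs to occupy the vertices
of a regular polygon around a moving target, each vehicle using only data from
its neighbors. Ren \cite{Ren} showed how a network can follow a time-varying
reference if the agents exchange the derivatives of their states, and Kothari
et al.\ \cite{Kothari} used a linear law of this type to surround a target.
For such a law the grounded Laplacian is a common factor of the closed-loop
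equations. It cancels, and the communication weights play no further role.

Dutta, Qian, Sun and Pack \cite{DQSP} placed fractional powers, governed by a
parameter $\tau\in(-\frac12,0]$, on the position and velocity differences.
Their Theorem~1 asserts that the formation is reached if and only if the graph
always has a spanning tree. The Laplacian no longer cancels. Their argument
therefore combines two Lyapunov functions, a decomposition of the network
equations into a homogeneous part and residuals, a bound on an inverse
Laplacian, and power inequalities. The residuals are finally made small by
taking the powers close to one, a restriction that the statement omits. We
know of no other proof.

The ideas used below have well-known precedents. Bhat and Bernstein \cite{BB}
obtained finite-time stable integrator chains by perturbing the exponents of a
stable linear feedback. Levant \cite{Levant} derived finite-time stability of
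homogeneous differential inclusions from a contraction property, and changes
of time adapted to a dilation appear, for instance, in \cite{Praly}. Bounds on
weighted least-squares solutions that do not depend on the weights were given
by Stewart \cite{Stewart} and applied to networks by Vavasis \cite{Vavasis}.
Our Lemma~1 is an elementary bound of that kind. None of these results is
assumed in our proofs.

This work compares the closed loop directly with a \emph{linear} oscillator.
A cut argument bounds the discrepancy whatever the weights are, and variation
of constants then confines the errors to a shrinking box. This proves
convergence under an explicit inequality on the parameters, which holds for
all small $|\tau|$ (Theorem~1). We do not prove the statement of \cite{DQSP}
for unrestricted parameters, because it is false: for each
$\tau\in(-\frac12,0)$ it fails for suitable gains and geometry (Theorem~2).
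Its ``only if'' part is proved in the sense in which \cite{DQSP} uses it,
namely that the controller is well defined only on a connected graph.

Section~2 describes the model, and Section~3 contains the whole convergence
proof. Section~4 constructs the counterexample. Section~5 checks our
inequality for the gains and the nonpositive values of $\tau$ simulated in
\cite{DQSP}, and Section~6 concludes.

\section{Problem Description}
\subsection{Multi-agent system and its graph}
The UAVs are numbered $1,\dots,n$ and the target is numbered $0$. Agent $i$
has position $\mathbf p_i\in\mathbb R^2$. The graph $G(t)$ on $\{0,\dots,n\}$
has weights $a_{ij}(t)=a_{ji}(t)\ge0$, with $a_{ii}=0$, and its edges are the
pairs of positive weight. It has a spanning tree exactly when it is connected.
The communication model of \cite{DQSP} is, for $i\ne j$,
\begin{equation}\label{weights}
a_{ij}=\begin{cases}e^{-\sigma r_{ij}/R},&r_{ij}\le R,\\0,&r_{ij}>R,\end{cases}
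\qquad r_{ij}=\|\mathbf p_i-\mathbf p_j\|,
\end{equation}
with $\sigma,R>0$. Theorem~1 holds for arbitrary weights, and Theorem~2 uses
exactly (\ref{weights}).

\subsection{Problem formulation}
A UAV with speed $v_i$, heading $\phi_i$ and input
$\mathbf u_i=(\dot v_i,\dot\phi_i)^T$ obeys
\begin{equation}\label{model}
\dot{\mathbf p}_i=v_i\begin{bmatrix}\cos\phi_i\\ \sin\phi_i\end{bmatrix},\qquad
\ddot{\mathbf p}_i=M_i\mathbf u_i,\qquad
M_i=\begin{bmatrix}\cos\phi_i&-v_i\sin\phi_i\\ \sin\phi_i&v_i\cos\phi_i\end{bmatrix}.
\end{equation}
As in \cite{DQSP}, speeds are assumed to stay positive, so that $M_i$ is
invertible. Let $\mathbf P_i=\delta(\cos\psi_i,\sin\psi_i)^T$ with $\delta>0$
and $\psi_{i+1}-\psi_i=2\pi/n$. Put $\mathbf P_0=\mathbf 0$ and
$\hat{\mathbf p}_i=\mathbf p_i-\mathbf P_i$. The objective is
\begin{equation}\label{goal}
\mathbf p_i-\mathbf p_0\to\mathbf P_i,\qquad
\dot{\mathbf p}_i-\dot{\mathbf p}_0\to\mathbf 0\qquad(i=1,\dots,n).
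\end{equation}
A \emph{motion} is defined for all $t\ge0$, has locally absolutely continuous
velocities, and satisfies the equations almost everywhere. Uniqueness of
motions is not assumed.

\section{Decentralized Formation Controller}
Write $\sg{y}{\alpha}=\operatorname{sign}(y)|y|^\alpha$. For $k_1,k_2>0$ and
$-\frac12<\tau\le0$, set
\[
f(X,Y)=k_1\sg{X}{\alpha_1}+k_2\sg{Y}{\alpha_2},\qquad
\alpha_1=1+2\tau,\qquad \alpha_2=\frac{1+2\tau}{1+\tau}.
\]
These functions act on vectors componentwise. The controller of \cite{DQSP} is
\begin{equation}\label{control}
\mathbf u_i=\frac{M_i^{-1}}{\sum_j a_{ij}}\sum_{j=0}^n a_{ij}
\big[\ddot{\mathbf p}_j-f(\hat{\mathbf p}_i-\hat{\mathbf p}_j,\,
\dot{\mathbf p}_i-\dot{\mathbf p}_j)\big].
\end{equation}
Let $x_i$ be either Cartesian coordinate of the error
$\hat{\mathbf p}_i-\mathbf p_0$, so that $x_0=0$, and let $x_{ij}=x_i-x_j$.
The closed loop is
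\begin{equation}\label{loop}
\sum_{j=0}^n a_{ij}\big[\ddot x_{ij}+f(x_{ij},\dot x_{ij})\big]=0
\qquad(i=1,\dots,n).
\end{equation}

We compare $f$ with a linear feedback $\ell_1X+\ell_2Y$ on a box
$K=[-1,1]\times[-b,b]$, where $\ell_1,\ell_2,b>0$. The basic choice is
$(\ell_1,\ell_2,b)=(k_1,k_2,1)$. Define $\epsilon$ and the impulse response
$h$ by
\[
\epsilon=\max_K|f(X,Y)-\ell_1X-\ell_2Y|,\qquad
\ddot h+\ell_2\dot h+\ell_1h=0,\quad h(0)=0,\quad\dot h(0)=1,
\]
and let $\|\cdot\|_1$ denote the norm of $L^1(0,\infty)$.

\medskip\noindent{\bf Theorem 1.} {\it
\begin{enumerate}
\item[(a)] Equations (\ref{model}) and (\ref{control}) determine the inputs
uniquely at time $t$ if and only if $G(t)$ has a spanning tree.
\item[(b)] Suppose that, for some $\ell_1,\ell_2,b>0$,
\begin{equation}\label{cond}
n\epsilon\|h\|_1<1\qquad\text{and}\qquad n\epsilon\|\dot h\|_1<b.
\end{equation}
Then every motion along which $G(t)$ always has a spanning tree satisfies
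(\ref{goal}). If $\tau<0$, the errors are zero after a finite time.
\item[(c)] Condition (\ref{cond}) holds whenever
$|\tau|<1/\big(2n(k_1+k_2)\Gamma\big)$, where
$\Gamma=\max\{\|h\|_1,\|\dot h\|_1\}$ is computed with
$(\ell_1,\ell_2)=(k_1,k_2)$.
\end{enumerate}}

The graph enters the convergence proof only through the next lemma.

\medskip\noindent{\bf Lemma 1.} {\it Let the graph be connected, and let
$g_{ij}=-g_{ji}$ satisfy $|g_{ij}|\le\epsilon$. If real numbers
$d_0,\dots,d_n$ satisfy $\sum_ja_{ij}(d_i-d_j-g_{ij})=0$ for $i=1,\dots,n$,
then $|d_i-d_j|\le n\epsilon$ for all $i,j$.}

\medskip\noindent{\bf Proof.} The summands are antisymmetric in $(i,j)$, so
the equation also holds for $i=0$. Sort the $n+1$ numbers. If two consecutive
ones differ by more than $\epsilon$, add the equations of the nodes above this
gap. The terms between two such nodes cancel. Each edge crossing the gap
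contributes a positive term, and there is at least one such edge, a
contradiction. Hence each of the $n$ gaps is at most $\epsilon$.
\hfill$\blacksquare$

\medskip\noindent{\bf Proof of Theorem 1.}
(a) Equation (\ref{loop}) is a square linear system for
$\ddot x_1,\dots,\ddot x_n$. If $G(t)$ is connected, its kernel is trivial by
Lemma~1 with $\epsilon=0$ and $d_0=0$. Otherwise some component misses the
target, and adding a constant to the accelerations in that component leaves
(\ref{loop}) unchanged.

\smallskip
(b) For constants $c,\rho_0>0$, introduce a shrinking scale and a new time
$s\ge0$ by
\[
\rho(s)=\rho_0e^{-cs},\qquad t(s)=\int_0^s\rho(u)^{-\tau}\,du,
\]
and put
\[
X_i=\frac{x_i}{\rho},\qquad Y_i=\frac{\dot x_i}{\rho^{1+\tau}},\qquad
d_i=\frac{\ddot x_i}{\rho^{1+2\tau}}+\ell_1X_i+\ell_2Y_i .
\]
Write $X_{ij},Y_{ij},d_{ij}$ for the differences, and
$Z_{ij}=(X_{ij},Y_{ij})^T$. The chain rule gives
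\begin{equation}\label{linear}
\frac{dZ_{ij}}{ds}=AZ_{ij}+\begin{bmatrix}0\\ d_{ij}\end{bmatrix}
+c\begin{bmatrix}X_{ij}\\(1+\tau)Y_{ij}\end{bmatrix},\qquad
A=\begin{bmatrix}0&1\\-\ell_1&-\ell_2\end{bmatrix}.
\end{equation}
Since $f(\rho X,\rho^{1+\tau}Y)=\rho^{1+2\tau}f(X,Y)$, Equation (\ref{loop})
becomes
\[
\sum_ja_{ij}(d_{ij}-g_{ij})=0,\qquad
g_{ij}=\ell_1X_{ij}+\ell_2Y_{ij}-f(X_{ij},Y_{ij})=-g_{ji}.
\]

Suppose that all the $Z_{ij}$, $0\le i,j\le n$, lie in $K$ during $[0,s]$.
Lemma~1 gives $|d_{ij}|\le n\epsilon$ almost everywhere on that interval. The
matrix $A$ is Hurwitz and $e^{As}(0,1)^T=(h(s),\dot h(s))^T$, so variation of
constants in (\ref{linear}) yields
\begin{equation}\label{trap}
\begin{aligned}
|X_{ij}(s)|&\le n\epsilon\|h\|_1+C\big(\|Z_{ij}(0)\|+c\big),\\
|Y_{ij}(s)|&\le n\epsilon\|\dot h\|_1+C\big(\|Z_{ij}(0)\|+c\big),
\end{aligned}
\end{equation}
where $C$ depends only on $A$ and $b$. Note that $Z_{ij}(0)\to0$ as
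$\rho_0\to\infty$. By (\ref{cond}) we can therefore fix $c$ so small that, for
all large $\rho_0$, each $Z_{ij}(0)$ is interior to $K$ and the right sides of
(\ref{trap}) are less than $1$ and $b$, respectively. Then there is no first
time at which some $Z_{ij}$ reaches the boundary of $K$. Taking $j=0$, we get
\[
|x_i(t(s))|\le\rho(s),\qquad|\dot x_i(t(s))|\le b\,\rho(s)^{1+\tau}
\qquad\text{for all }s\ge0 .
\]
If $\tau=0$, then $t=s$ and the errors decay exponentially. If $\tau<0$,
letting $s\to\infty$ shows that they vanish at the time
$t(\infty)=\rho_0^{|\tau|}/(c|\tau|)$. This holds for every large $\rho_0$,
and hence at every large time.

\smallskip
(c) For $0\le y\le1$ and $0<\alpha\le1$, concavity gives
$y\le y^\alpha\le1-\alpha+\alpha y$, so $|y^\alpha-y|\le1-\alpha$. Both
$1-\alpha_1$ and $1-\alpha_2$ are at most $2|\tau|$. The basic choice thus has
$\epsilon\le2(k_1+k_2)|\tau|$. \hfill$\blacksquare$

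\medskip\noindent{\it Remark 1.} By part (a), a team whose inputs are
determined by (\ref{control}) at all times has a spanning tree at all times.
This is the ``only if'' part of the theorem of \cite{DQSP}. It does not extend
to arbitrary solutions of the underdetermined equations. For $\tau=0$,
solutions of $\ddot x_i=-k_1x_i-k_2\dot x_i$ satisfy (\ref{loop}) on every
graph and converge, even if the team starts out of range of the target.

\medskip\noindent{\it Remark 2.} Lemma~1 takes the place of inequality (35) of
\cite{DQSP}, which asserts $\|H^{-1}\|\le1$ for the Laplacian $H$ with the
target's row and column deleted. That inequality fails for the weights
(\ref{weights}), because $\mathbf 1^TH\mathbf 1=\sum_ia_{i0}<n$ unless all
UAVs coincide with the target.

\section{Concerns about the Parameter Range}
We now show that hypothesis (\ref{cond}) cannot simply be deleted. Weights
that vary with distance can supply as much energy as a weak damping removes.

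\medskip\noindent{\bf Theorem 2.} {\it Let $n=2$, $\tau\in(-\frac12,0)$ and
$\sigma>0$. There exist $k_1,k_2,\delta,R>0$, an angle $\psi_1$, and a motion
of (\ref{weights}), (\ref{model}), (\ref{control}) such that the target has
constant velocity, all speeds are bounded away from zero, $G(t)$ is complete
for all $t$, and the position errors are periodic and nonconstant. In
particular, (\ref{goal}) fails.}

\medskip
We follow the classical energy-balance method of Poincar\'e and Melnikov
\cite[Ch.~4]{GH}. We also use the Poincar\'e--Miranda theorem \cite{Kulpa}: a
continuous map $Q$ from a closed box in $\mathbb R^N$ to $\mathbb R^N$ has a
zero if, for each $m$, the component $Q_m$ is positive on one of the two faces
where the $m$th variable is extreme and negative on the other.

\medskip\noindent{\bf Proof.}
{\it Step 1: reduction to two oscillators.} Write $\psi=\psi_1$ and
$\mathbf P=\mathbf P_1=-\mathbf P_2$. We seek a motion with
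\[
\mathbf p_1-\mathbf p_0=\mathbf P+z=-(\mathbf p_2-\mathbf p_0),\qquad
z=(\xi,\eta)^T.
\]
Let $r=\|\mathbf P+z\|$ and $w=e^{-\sigma r/R}$. While $2r<R$, the graph is
complete, with $a_{10}=a_{20}=w$ and $a_{12}=w^2$. The equations (\ref{loop})
of both UAVs then reduce to
$\ddot z+f(z,\dot z)+w[2\ddot z+f(2z,2\dot z)]=0$, that is,
\begin{equation}\label{reduced}
\ddot z=F(z,\dot z):=-k_1\frac{1+2^{\alpha_1}w}{1+2w}\sg{z}{\alpha_1}
-k_2\frac{1+2^{\alpha_2}w}{1+2w}\sg{\dot z}{\alpha_2}.
\end{equation}
We use this formula to define $F$ on all of $\mathbb R^4$. For $0<\nu\le1$ and
$\kappa\ge0$, choose
\[
k_1=\frac3{1+2^{\alpha_1}},\qquad k_2=\frac{3\kappa\nu}{1+2^{\alpha_2}},\qquad
R=\frac{\gamma\sigma}{\nu},\qquad\text{where }
\gamma=\frac23-\frac{2^{\alpha_1}}{1+2^{\alpha_1}} .
\]
Here $\gamma>0$ because $\tau<0$. Expanding $w=e^{-\nu r/\gamma}$ gives
\begin{equation}\label{expand}
F=-\sg{z}{\alpha_1}-\nu\big(r\sg{z}{\alpha_1}+\kappa\sg{\dot z}{\alpha_2}\big)
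+O(\nu^2),
\end{equation}
uniformly for bounded $z,\dot z,\mathbf P,\kappa$. Let
$U(y)=|y|^{1+\alpha_1}/(1+\alpha_1)$ and $E_\xi=\frac12\dot\xi^2+U(\xi)$. Over
a bounded interval $[0,t_1]$, the change in $E_\xi$ satisfies
\begin{equation}\label{work}
\frac{\Delta E_\xi}{\nu}=W_\xi+O(\nu),\qquad
W_\xi=-\int_0^{t_1}r\,dU(\xi)-\kappa\int_0^{t_1}|\dot\xi|^{1+\alpha_2}dt,
\end{equation}
and likewise for $\eta$.

\smallskip
{\it Step 2: an unperturbed orbit.} The equation $\ddot y=-\sg{y}{\alpha_1}$
conserves $E=\frac12\dot y^2+U(y)$. Solutions with $E>0$ are periodic. They
are determined by their initial data, since the equation is smooth for
$y\ne0$, while near $y=0$ they obey the $C^1$ equation
$\dot y=\pm\sqrt{2(E-U(y))}$. Let $S$ be the solution with $S(0)=0$,
$\dot S(0)=1$, and let $T$ be its period. Then $S$ is odd, $S(T/2-t)=S(t)$,
and $\dot S$ decreases strictly on $[0,T/2]$, vanishing at $T/4$. The other
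nonzero solutions are time shifts of $\lambda S(\lambda^\tau t)$, $\lambda>0$,
so the period is a continuous, strictly increasing function of $E$.

Put $\theta=T/8$. On the orbit $(\xi,\eta)=(S(t),S(t+\theta))$, define
\[
I=\oint\xi\eta\,dU(\xi),\qquad J=\frac12\oint\eta^2\,dU(\xi).
\]
We claim that $0<J<I$. Write $S_\pm=S(t\pm\theta)$. Folding the period by
$t\mapsto t+T/2$ and $t\mapsto T/2-t$ gives
\[
I=\int_0^{T/4}2S\,(S_+-S_-)\,dU(S),\qquad
J=\int_0^{T/4}(S_++S_-)(S_+-S_-)\,dU(S).
\]
For $0<t<T/4$, the function $U(S)$ increases strictly. Also $S_+>|S_-|$,
because $|t-\theta|<t+\theta<T/2-|t-\theta|$. Finally,
\[
S_++S_--2S=\int_0^\theta\big[\dot S(t+u)-\dot S(|t-u|)\big]du<0 .
\]
The claim follows.

\smallskip
{\it Step 3: the energy balance on this orbit.} As $\delta\to\infty$,
uniformly in $\psi$,
\[
r=\delta+\xi\cos\psi+\eta\sin\psi
+\frac{(\xi\sin\psi-\eta\cos\psi)^2}{2\delta}+O(\delta^{-2}).
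\]
Take $t_1=T$ in $W_\xi$ and $W_\eta$. The constant term of $r$ contributes
nothing. Neither do the linear terms, which change sign under
$t\mapsto t+T/2$. The reflection $t\mapsto T/2-\theta-t$ exchanges $\xi$ and
$\eta$, so $\oint\xi\eta\,dU(\eta)=-I$ and $\frac12\oint\xi^2dU(\eta)=-J$.
Moreover $\oint\xi^2dU(\xi)=\oint\eta^2dU(\eta)=0$. With
$D=\int_0^T|\dot S|^{1+\alpha_2}dt>0$, we obtain
\[
W_\xi-W_\eta=\frac{I\sin2\psi-J}{\delta}+O(\delta^{-2}),\qquad
W_\xi+W_\eta=-\frac{J\cos2\psi}{\delta}-2\kappa D+O(\delta^{-2}),
\]
where the remainders do not depend on $\kappa$. Choose
$\psi_*\in(\pi/4,\pi/2)$ with $I\sin2\psi_*>J$. Fix $\delta$ large, and then
$\kappa_*$ large. On the rectangle
$(\psi,\kappa)\in[\psi_*,\pi/2]\times[0,\kappa_*]$ we then have
\begin{equation}\label{signs}
\begin{aligned}
W_\xi-W_\eta&>0\ \text{ if }\psi=\psi_*, &\qquad
W_\xi-W_\eta&<0\ \text{ if }\psi=\pi/2,\\
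W_\xi+W_\eta&>0\ \text{ if }\kappa=0, &
W_\xi+W_\eta&<0\ \text{ if }\kappa=\kappa_* .
\end{aligned}
\end{equation}

\smallskip
{\it Step 4: a box of shooting parameters.} Consider the initial data
\begin{equation}\label{data}
\xi(0)=0,\qquad\dot\xi(0)=1,\qquad\eta(0)=S(\theta),\qquad\dot\eta(0)=\beta,
\end{equation}
first for the unperturbed equation $\ddot z=-\sg{z}{\alpha_1}$. The orbit of
Step~2 has $\beta=\beta_0:=\dot S(\theta)>0$. For $(t_1,\beta)$ near
$(T,\beta_0)$, the inequalities (\ref{signs}) persist and
$\dot\xi(t_1),\dot\eta(t_1)>0$. The period of $\eta$ increases strictly with
$\beta$, so $\eta(T)-\eta(0)$ has the sign of $\beta_0-\beta$ for $\beta$ near
$\beta_0$.

Fix a small interval $[\beta_-,\beta_+]$ around $\beta_0$. Then fix an
interval $[t_-,t_+]$ around $T$, so small that $\eta(t_1)-\eta(0)$ stays
positive for $\beta=\beta_-$ and negative for $\beta=\beta_+$. Also
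$\xi(t_-)<0<\xi(t_+)$. Thus the map
\[
Q^0(t_1,\beta,\psi,\kappa)=
\big(\xi(t_1)-\xi(0),\ \eta(t_1)-\eta(0),\ W_\xi-W_\eta,\ W_\xi+W_\eta\big)
\]
satisfies the Poincar\'e--Miranda sign conditions on
$B=[t_-,t_+]\times[\beta_-,\beta_+]\times[\psi_*,\pi/2]\times[0,\kappa_*]$.

\smallskip
{\it Step 5: closing the orbit.} Since $F$ is not Lipschitz, we leave room to
smooth it. For a point of $B$ and any solution of $\ddot z=F+e(t)$ on
$[0,t_+]$ with data (\ref{data}) and $\|e(t)\|\le\nu^2$, put
\[
Q=\Big(\xi(t_1)-\xi(0),\ \eta(t_1)-\eta(0),\
\frac{\Delta E_\xi-\Delta E_\eta}\nu,\ \frac{\Delta E_\xi+\Delta E_\eta}\nu\Big).
\]
The field $F$ has at most linear growth, uniformly in the parameters, so these
solutions and their first two derivatives are uniformly bounded. By the
Arzel\`a--Ascoli theorem and the uniqueness in Step~2, they converge in $C^1$
to the unperturbed solutions as $\nu\to0$, uniformly over $B$ and over all
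choices of solution. Equation (\ref{work}) remains valid for them, so
$Q\to Q^0$ uniformly. Fix $\nu$ so small that all these solutions satisfy the
strict sign conditions, have $\dot\xi(t_1),\dot\eta(t_1)>0$, and keep $2r<R$.

Now mollify $F$ in $(z,\dot z)$. The mollified fields have a common linear
growth bound and converge to $F$ locally uniformly, uniformly in
$(\psi,\kappa)$. For a fine enough mollification, their solutions are
therefore among those just considered, and depend continuously on the point of
$B$. The Poincar\'e--Miranda theorem gives a zero of $Q$ for each such
mollification. By compactness of $B$ and the Arzel\`a--Ascoli theorem, a
subsequence converges to a solution of (\ref{reduced}) with $Q=0$.

This solution has $\kappa>0$, and hence $k_2>0$, because $Q_4>0$ when
$\kappa=0$. At time $t_1$ both positions and both energies have returned to
their initial values. The velocities are positive at both ends, so they have
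returned as well. The solution thus extends periodically, with $2r<R$
throughout, and it is nonconstant since $\dot\xi(0)=1$. Finally, give the
target a constant velocity of norm greater than $\max\|\dot z\|$. The UAV
velocities $\dot{\mathbf p}_0\pm\dot z$ are then bounded away from zero, and
the inputs $\mathbf u_i=M_i^{-1}\ddot{\mathbf p}_i$ satisfy (\ref{control}).
\hfill$\blacksquare$

\medskip\noindent{\it Remark 3.} The variation of the weights is essential.
For constant weights on a connected graph, (\ref{goal}) holds for all
$\tau\in(-\frac12,0]$ and all positive gains, by a standard energy argument
(compare \cite{WH}). Multiplying (\ref{loop}) by $\dot x_i$ and summing gives
\[
\frac d{dt}\sum_{i<j}a_{ij}\Big(\frac12\dot x_{ij}^2+k_1U(x_{ij})\Big)
=-k_2\sum_{i<j}a_{ij}|\dot x_{ij}|^{1+\alpha_2}.
\]
So $x$ and $\dot x$ are bounded. The acceleration $\ddot x$ is a fixed
continuous function of them, and is thus bounded and uniformly continuous. A
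convergent function with a uniformly continuous derivative has derivative
tending to zero (Barbalat's lemma). This gives first $\dot x\to0$ and then
$\ddot x\to0$. Multiplying (\ref{loop}) by $x_i$ and summing now gives
$\sum_{i<j}a_{ij}|x_{ij}|^{1+\alpha_1}\to0$.

\section{Numerical Results}
The simulations in \cite{DQSP} use $n=4$, $k_1=1$, $k_2=1.6$ and, within the
range of the theorem, $\tau=0,-0.1,-0.2$. We verify (\ref{cond}) for these
values. Speed saturation is not part of (\ref{model}) and is not considered.

If $\ell_2=2\sqrt{\ell_1}\cos\vartheta$ with $0<\vartheta<\pi/2$, successive
lobes of $h$ shrink by the factor $q=e^{-\pi\cot\vartheta}$. Summing over the
lobes gives
\[
\|h\|_1=\frac{1+q}{\ell_1(1-q)},\qquad
\|\dot h\|_1=\frac{2e^{-\vartheta\cot\vartheta}}{\sqrt{\ell_1}\,(1-q)} .
\]
To bound $\epsilon$, note that for $0<\alpha<1$ the concave function
$ky^\alpha-\ell y$, $y\ge0$, has maximum
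$k(1-\alpha)(k\alpha/\ell)^{\alpha/(1-\alpha)}$, and that its minimum on an
interval is attained at an endpoint. The last five columns below are upper
bounds obtained from these formulas.
\begin{center}
\begin{tabular}{cccccccc}
\hline
$\tau$&$(\ell_1,\ell_2)$&$b$&$\epsilon$&$\|h\|_1$&$\|\dot h\|_1$&
$4\epsilon\|h\|_1$&$4\epsilon\|\dot h\|_1$\\ \hline
$-0.1$&$(1,\,1.6)$&$1$&$0.152$&$1.04$&$0.87$&$0.64$&$0.53$\\
$-0.2$&$(1.15,\,1.8)$&$0.85$&$0.270$&$0.884$&$0.775$&$0.96$&$0.84$\\ \hline
\end{tabular}
\end{center}
Both rows satisfy (\ref{cond}). The first covers all $\tau\in[-0.1,0]$,
because for the basic choice $\epsilon$ decreases as $\tau$ increases to $0$.

\section{Conclusion}
Under condition (\ref{cond}), and in particular for powers close enough to
one, a cut estimate and a rescaling show that the fractional-power controller
achieves the formation whenever the network stays connected. Connectivity
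alone does not suffice: for every $\tau\in(-\frac12,0)$, suitable gains and
geometry produce a periodic error. Condition (\ref{cond}) is only a sufficient
condition, and we have not determined the exact set of parameters for which
convergence holds.

\end{document}
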